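# A short proof of the monotonicity of fixed point and normal maps for cocoercive variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved that the fixed point and normal maps of a variational inequality over a closed convex set are monotone when the underlying function $f$ is cocoercive and the parameter lies in a suitable range. They also proved strong monotonicity for the perturbed maps, and for the unperturbed maps when $f$ is strongly monotone and Lipschitz continuous. We derive all of these statements from one estimate, whose proof takes one line for each map. The idea is to express both maps through the half step $I-\frac{\alpha}{2}f$, leaving the perturbation out of that step. The argument also removes the upper bounds on the perturbation and gives the sharp parameter range for strongly monotone Lipschitz functions.

**Key words.** variational inequalities, cocoercive maps, nonexpansive maps, fixed point and normal maps, Tikhonov regularization

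**AMS subject classifications.** 47H05, 47H09, 90C33

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, let $\Pi_K$ be the Euclidean projection onto $K$, and let $f:\mathbb R^n\to\mathbb R^n$. The variational inequality $\mathrm{VI}(K,f)$ asks for a point $x^*\in K$ with $(x-x^*)^Tf(x^*)\ge0$ for every $x\in K$. For $\alpha>0$, it can be solved by finding a zero of the fixed point map $\pi_\alpha$ or of the normal map $\Phi_\alpha$ (see [3, 7]). These are the cases $\varepsilon=0$ of the perturbed maps

$$\pi_{\alpha,\varepsilon}(x)=x-\Pi_K\big(x-\alpha(f(x)+\varepsilon x)\big),\tag{1}$$

$$\Phi_{\alpha,\varepsilon}(x)=f(\Pi_K(x))+\varepsilon\Pi_K(x)+\alpha(x-\Pi_K(x)).\tag{2}$$

Monotonicity of these maps allows one to use methods for monotone equations [9], and strong monotonicity of the perturbed maps yields error bounds [4]. Monotonicity of $f$ is not enough for either, as the following variant of the examples in [9] shows.

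**Example 1.1.** Let $K=\mathbb R\times\{0\}$ and $f(x)=(cx_1-bx_2,\ bx_1+cx_2)^T$, where $b>0$ and $c\ge0$. Then $f$ is monotone, the maps $\pi_\alpha$ and $\Phi_{1/\alpha}$ are linear, and

$$x^T\pi_\alpha(x)=\alpha cx_1^2-\alpha bx_1x_2+x_2^2,\qquad \alpha\,x^T\Phi_{1/\alpha}(x)=\alpha cx_1^2+\alpha bx_1x_2+x_2^2 .$$

Each map is therefore monotone exactly when $\alpha b^2\le4c$, and strongly monotone exactly when $\alpha b^2<4c$. If $c=0$, neither is monotone for any $\alpha>0$.

The stronger assumptions that we use are standard. The function $f$ is *cocoercive* on a set $S$ with modulus $\beta>0$ if

$$(x-y)^T(f(x)-f(y))\ge\beta\|f(x)-f(y)\|^2\quad\text{for all }x,y\in S.$$

It is *strongly monotone* on $S$ with modulus $c>0$ if the same holds with $c\|x-y\|^2$ on the right.

As explained in [9], the work of Sibony [8] and Gabay [5] shows that $\pi_\alpha$ and $\Phi_{1/\alpha}$ are monotone when $I-\alpha f$ is nonexpansive, and strongly monotone when it is a contraction. This covers $\alpha\le2\beta$ for cocoercive $f$, and $\alpha<2c/L^2$ for strongly monotone $f$ with Lipschitz constant $L$. Zhao and Li [9, Theorems 2.1 and 2.2] doubled both ranges. For cocoercive $f$ and $\alpha<4\beta$, they also proved that

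- $\pi_{\alpha,\varepsilon}$ is strongly monotone if $0<\varepsilon\le2\big(\frac1\alpha-\frac1{4\beta}\big)$;
- $\Phi_{1/\alpha,\varepsilon}$ is strongly monotone if $0<\varepsilon<1/\alpha$.

They observed that nonexpansiveness of $I-\alpha f$ is no longer available on the enlarged range.

Two kinds of proof are known to us. The first is direct: one combines a projection inequality with the completion of a square. This is the method of [9]. In its shortest form it shows that $\pi_\alpha$ is even cocoercive for $\alpha<4\beta$; see Facchinei and Pang [3, Section 12.1], and Diakonikolas [2, Proposition 2.4] for $\alpha\le\beta$. The second uses the composition rule for conically averaged operators of Bartz, Dao and Phan [1, Proposition 2.5 and Corollary 4.4] and Giselsson and Moursi [6, Theorem 4.2]. There the calculation is contained in the proof of the rule, and the endpoint $\alpha=4\beta$ requires a limit.

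We return to nonexpansiveness, but apply it to the half step $I-\frac\alpha2f$. Lemma 2.1 bounds both perturbed maps in terms of the Lipschitz constant of this step. All six assertions of Zhao and Li then follow from the classical ranges with $\alpha/2$ in place of $\alpha$, which explains why those ranges double.

Our proof belongs to the first kind, and for the unperturbed fixed point map it completes the same square as [9]. The simplification is that $\varepsilon$ never enters that square, and that the normal map is the same composition in reverse order. The expansion of the perturbed terms, the sign conditions on their coefficients, and the auxiliary parameters used in [9] for the normal map all become unnecessary. The upper bounds on $\varepsilon$ disappear with them.

## 2. Monotonicity of the fixed point and normal maps

Throughout, $K\subseteq S\subseteq\mathbb R^n$. The only property of the projection that we need is

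$$\|\Pi_K(z)-\Pi_K(w)\|^2\le(z-w)^T(\Pi_K(z)-\Pi_K(w))\quad\text{for all }z,w\in\mathbb R^n.\tag{3}$$

It is obtained by adding the optimality condition $(z-\Pi_K(z))^T(\Pi_K(w)-\Pi_K(z))\le0$ to the same condition with $z$ and $w$ exchanged.

Set

$$H=I-\tfrac\alpha2f,\qquad \kappa=1+\alpha\varepsilon .$$

Since $I-\alpha(f+\varepsilon I)=2H-\kappa I$, definitions (1) and (2) read

$$\pi_{\alpha,\varepsilon}=I-\Pi_K\circ(2H-\kappa I),\qquad \alpha\Phi_{1/\alpha,\varepsilon}=I-(2H-\kappa I)\circ\Pi_K.\tag{4}$$

**Lemma 2.1.** *Let $\alpha>0$, $\kappa>0$ and $\theta\ge0$, and suppose that $\|H(x)-H(y)\|^2\le\theta\|x-y\|^2$ for all $x,y\in S$. Then*

(a) $(x-y)^T(\pi_{\alpha,\varepsilon}(x)-\pi_{\alpha,\varepsilon}(y))\ge(1-\theta/\kappa)\|x-y\|^2$ *for all $x,y\in S$;*

(b) $\alpha(x-y)^T(\Phi_{1/\alpha,\varepsilon}(x)-\Phi_{1/\alpha,\varepsilon}(y))\ge(1-\theta/\kappa)\|x-y\|^2$ *for all $x,y\in\mathbb R^n$.*

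*Proof.* Write $d=x-y$.

(a) Let $h=H(x)-H(y)$ and $p=\Pi_K(2H(x)-\kappa x)-\Pi_K(2H(y)-\kappa y)$. By (3), $\|p\|^2\le(2h-\kappa d)^Tp$. Hence

$$\kappa\,d^Tp\ \le\ 2h^Tp-\|p\|^2\ \le\ \|h\|^2\ \le\ \theta\|d\|^2 .$$

By (4), the left side of (a) is $\|d\|^2-d^Tp$, so (a) follows.

(b) Let $p=\Pi_K(x)-\Pi_K(y)$ and $h=H(\Pi_K(x))-H(\Pi_K(y))$. Then $\|h\|\le\sqrt\theta\,\|p\|$ because $K\subseteq S$, and $d^Tp\ge\|p\|^2$ by (3). Hence

$$d^T(2h-\kappa p)\ \le\ 2\sqrt\theta\,\|d\|\,\|p\|-\kappa\|p\|^2\ \le\ (\theta/\kappa)\|d\|^2 .$$

By (4), the left side of (b) is $\|d\|^2-d^T(2h-\kappa p)$, so (b) follows. ∎

The main theorem is now a matter of reading off $\theta$.

**Theorem 2.1.**

(i) *If $f$ is cocoercive on $S$ with modulus $\beta$ and $0<\alpha\le4\beta$, then $\pi_\alpha$ is monotone on $S$.*

(ii) *If $f$ is strongly monotone on $S$ with modulus $c$ and Lipschitz continuous on $S$ with constant $L>0$, and $0<\alpha<4c/L^2$, then $\pi_\alpha$ is strongly monotone on $S$.*

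(iii) *Under the hypotheses of* (i), *for every $\varepsilon>0$ the map $\pi_{\alpha,\varepsilon}$ is strongly monotone on $S$ with modulus $\alpha\varepsilon/(1+\alpha\varepsilon)$.*

*Proof.* We have

$$\|H(x)-H(y)\|^2=\|x-y\|^2-\alpha(x-y)^T(f(x)-f(y))+\tfrac{\alpha^2}{4}\|f(x)-f(y)\|^2.\tag{5}$$

In (i) and (iii), this allows $\theta=1$. In (ii), it allows $\theta=\max\{0,\,1-\alpha c+\alpha^2L^2/4\}<1$. Apply Lemma 2.1(a). ∎

The normal map needs no further calculation.

**Theorem 2.2.**

(i) *If $f$ is cocoercive on $S$ with modulus $\beta$ and $\alpha\ge1/(4\beta)$, then $\Phi_\alpha$ is monotone on $\mathbb R^n$.*

(ii) *If $f$ is strongly monotone on $S$ with modulus $c$ and Lipschitz continuous on $S$ with constant $L>0$, and $\alpha>L^2/(4c)$, then $\Phi_\alpha$ is strongly monotone on $\mathbb R^n$.*

(iii) *Under the hypotheses of* (i), *for every $\varepsilon>0$ the map $\Phi_{\alpha,\varepsilon}$ is strongly monotone on $\mathbb R^n$ with modulus $\alpha\varepsilon/(\alpha+\varepsilon)$.*

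*Proof.* Replace $\alpha$ by $1/\alpha$ in the preceding proof and apply Lemma 2.1(b). ∎

These theorems contain Theorems 2.1 and 2.2 of [9]. Parts (iii) now hold for all $\varepsilon>0$, and they include the endpoint of the range of $\alpha$.

**Remark 2.1.** In the copy of [9] available to us, the bound in Theorem 2.1(ii) appears as $4c/L$, while the proof there uses $4c/L^2$. The latter must be intended. Indeed, take $c=1$ and $b=3$ in Example 1.1, so that $L=\sqrt{10}$. Then $\alpha=1<4c/L$, but $x^T\pi_1(x)=-1$ at $x=(1,1)^T$.

## 3. Application: Larger moduli and sharp parameter ranges

This section is not needed for Theorems 2.1 and 2.2. It uses the fact that (1) and (2) depend only on the sum $f+\varepsilon I$, so a multiple of the identity can be moved from one term to the other before Lemma 2.1 is applied. Such shifts are a familiar device in operator splitting; see, for example, [6].

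**Corollary 3.1.** *Let $\alpha>0$.*

(i) *If $f$ is monotone and Lipschitz continuous on $S$ with constant $L\ge0$, and $\alpha L^2<4\varepsilon$, then $\pi_{\alpha,\varepsilon}$ is strongly monotone on $S$ and $\Phi_{1/\alpha,\varepsilon}$ is strongly monotone on $\mathbb R^n$.*

(ii) *If $f$ is strongly monotone on $S$ with modulus $c$ and Lipschitz continuous on $S$ with constant $L\ge c$, and $\alpha(L^2-c^2)<4c$, then $\pi_\alpha$ is strongly monotone on $S$ and $\Phi_{1/\alpha}$ is strongly monotone on $\mathbb R^n$.*

*Proof.* (i) By (5), Lemma 2.1 applies with $\theta=1+\alpha^2L^2/4$, which is less than $\kappa=1+\alpha\varepsilon$.

(ii) The function $g=f-cI$ is monotone on $S$, and for $x,y\in S$,

$$\|g(x)-g(y)\|^2=\|f(x)-f(y)\|^2-2c(x-y)^T(f(x)-f(y))+c^2\|x-y\|^2\le(L^2-c^2)\|x-y\|^2 .$$

Apply (i) to $g$ with $\varepsilon=c$. ∎

Part (i) improves the condition $\alpha(L+\varepsilon)^2<4\varepsilon$ of [9, Corollary 2.1].

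Example 1.1 shows that both conditions in Corollary 3.1 are sharp. For $c>0$, its function has $L^2=b^2+c^2$, and strong monotonicity fails as soon as $\alpha(L^2-c^2)\ge4c$. For part (i), regard the same function as a skew map with Lipschitz constant $b$, perturbed by $\varepsilon=c$.

That function is also cocoercive with modulus $\beta=c/(b^2+c^2)$, and monotonicity fails for $\alpha>4\beta(1+c^2/b^2)$. Letting $c/b\to0$ shows that the constant $4$ in parts (i) of Theorems 2.1 and 2.2 cannot be increased.

**Remark 3.1.** The statements in [9] specify no moduli, but the proofs of parts (iii) give moduli that can exceed ours on their restricted ranges. A shift recovers these as well.

Let $f$ be cocoercive on $S$ with modulus $\beta$, and let $0\le r\le\min\{\varepsilon,\frac1\alpha-\frac1{4\beta}\}$. Replace $f$ by $f+2rI$ and $\varepsilon$ by $\varepsilon-2r$. The half step becomes $(1-\alpha r)I-\frac\alpha2f$. Since $(1-\alpha r)\beta\ge\alpha/4$, expanding as in (5) shows that we may take $\theta=(1-\alpha r)^2$. Moreover,

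$$\kappa=1+\alpha\varepsilon-2\alpha r\ge1-\alpha r>0 .$$

Lemma 2.1 therefore gives, for both $\pi_{\alpha,\varepsilon}$ and $\alpha\Phi_{1/\alpha,\varepsilon}$, the constant

$$1-\frac{(1-\alpha r)^2}{1+\alpha\varepsilon-2\alpha r}\ \ge\ \alpha r .$$

For $r=\varepsilon/2$, the left side is the modulus $\alpha\varepsilon(1-\alpha\varepsilon/4)$ found in [9] for $\pi_{\alpha,\varepsilon}$. The right side gives the modulus $r$ found there for $\Phi_{1/\alpha,\varepsilon}$.

## 4. Conclusions

The fixed point map and the rescaled normal map are obtained by composing $\Pi_K$ and $2H-\kappa I$ in the two possible orders and subtracting from the identity. Each is monotone when the squared Lipschitz constant of the half step $H$ is at most $\kappa=1+\alpha\varepsilon$, and strongly monotone when it is smaller. This one criterion gives the monotonicity theorems of Zhao and Li, with no upper bound on the perturbation.
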